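# On the dependence of strong convergence on the parameters of the implicit and relaxed Krasnoselskii-Mann process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the strong convergence of the semi-implicit Krasnoselskii-Mann process, for a nonexpansive mapping in a Hilbert space, depends on the parameters of the process. Strong convergence is required from every initial point and every initial index, and the parameters satisfy a divergence condition that ensures weak convergence. We give an explicit necessary and sufficient condition for strong convergence to carry over from one choice of parameters to another, for all mappings. The condition is symmetric, so two choices are either equivalent or incomparable. The construction also yields a nonexpansive mapping $T$ of $\ell^2$ whose iterates converge in norm from every point, while those of $(I+T)/2$ do not.

**Keywords:** Hilbert space, nonexpansive mapping, Krasnoselskii-Mann process, proximal point algorithm, strong convergence

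**MSC 2020 classification:** 47H09, 47J25, 47H20

## 1 Introduction and main results

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Our standing assumptions are:

(H1) $C\subset\mathcal H$ is closed, convex and nonempty.

(H2) $T:C\to C$ satisfies $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.

(H3) The set $\mathrm{Fix}(T)$ of its fixed points is not empty.

Given $\lambda\in[0,1]$ and a sequence $\{t_n\}$ in $(0,1)$, consider the process

$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-\lambda)x_n+\lambda x_{n+1}\big).\tag{1.1}$$

By the contraction principle, $x_n\in C$ determines a unique $x_{n+1}\in C$. The values $\lambda=0,\frac12,1$ give the Krasnoselskii-Mann iteration, the implicit midpoint rule of [1], and the proximal point algorithm for $I-T$. May and Rabaoui proved the following result.

**Theorem 1** ([12, Theorem 5]). *If $\sum_n t_n(1-t_n)/(1-\lambda t_n)^2=\infty$, then every sequence generated by (1.1) converges weakly to a fixed point of $T$.*

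The convergence need not be strong, as Genel and Lindenstrauss showed in [7]; see [9, 5] for other examples. For linear $T$ and $\lambda=0$, it is strong for all the parameters allowed by Theorem 1 (see [3]).

In [12], thirty-six choices of $(\lambda,\{t_n\})$ are tested on one mapping. The authors observe that the limit is the same for all of them, and that the process is fastest when $\lambda=1$ and $t_n\to1$. These observations suggest two questions about the mode of convergence. If (1.1) converges strongly for a mapping $T$ with one choice of parameters, does it converge strongly with another? Does it at least do so with a faster one?

We call *orbit* a sequence $\{x_n\}_{n\ge m}$ in $C$ satisfying (1.1), where the initial index $m\ge0$ and the initial point $x_m$ are arbitrary. A choice of parameters is *strongly convergent for $T$* if all its orbits converge in norm. Allowing every initial index is the usual convention for evolution systems, and it makes no difference when $t_n$ is constant.

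The closest earlier results compare discrete processes with the equation

$$u'=Tu-u,\qquad u(0)\in C.\tag{1.2}$$

They go back to Passty [15] and to Miyadera and Kobayasi [13].

**Theorem 2** (see [13] and [16, Section 8]). *Let $\lambda=0$, $\sum t_n=\infty$ and $\sum t_n^2<\infty$. Then (1.1) is strongly convergent for $T$ if and only if every solution of (1.2) converges in norm.*

Contreras and Peypouquet [6] extended this to forward-backward iterations, again with square summable steps. For the proximal algorithm of a convex function, Güler [8] dispensed with square summability, and so transferred Baillon's counterexample [2] to discrete time. These results give sufficient conditions. We determine the exact condition for (1.1).

**Notation 1.** For nonnegative quantities, $f\lesssim g$ means that $f\le Kg$ for some constant $K$, and $f\asymp g$ means that $f\lesssim g\lesssim f$. For $\sigma=(\lambda,\{t_n\})$ we put

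$$h_n=\frac{t_n}{1-\lambda t_n},\qquad v_n=\frac{t_n(1-t_n+\lambda t_n)}{(1-\lambda t_n)^2},\qquad s_n=\sum_{k<n}h_k,\qquad \Sigma_n=\sum_{k<n}v_k .$$

We call $\sigma$ a *scheme* if $\Sigma_n\to\infty$. This holds under the hypothesis of Theorem 1. We shall see that it implies $s_n\to\infty$ and the weak convergence of all orbits. The numbers $s_n$ are the *nodes* of $\sigma$, and the intervals $I_n=[s_n,s_{n+1})$ are its *steps*. Finally, let

$$V_\sigma(s)=\Sigma_n+v_n\Big(\frac{s-s_n}{h_n}\Big)^2\quad(s\in I_n),\qquad \mathcal L_\sigma=\{\lfloor\log_2\Sigma_n\rfloor:\ n\ge1\}.$$

**Definition 1.** Two schemes $\sigma$ and $\tau$ are *equivalent* if the following two conditions hold.

(A) $V_\sigma\asymp V_\tau$ on $(0,\infty)$.

(B) The number of elements of either of the sets $\mathcal L_\sigma$, $\mathcal L_\tau$ lying between two consecutive elements of the other is bounded.

Only large $s$ matter in (A), since both functions are positive multiples of $s^2$ near $0$. Condition (B) is automatic when $\Sigma_{n+1}\lesssim\Sigma_n$ for $n\ge1$ in both schemes. This is the case for every scheme with $\lambda<1$.

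Our two main results are the following.

**Theorem 3.** *Assume (H1)–(H3), and let $\sigma$ and $\tau$ be equivalent schemes. Then $\sigma$ is strongly convergent for $T$ if and only if $\tau$ is.*

**Theorem 4.** *Let $\mathcal A$ and $\mathcal B$ be at most countable families of schemes, such that no member of $\mathcal A$ is equivalent to a member of $\mathcal B$. There exist a nonexpansive mapping $T:\ell^2\to\ell^2$ with $\mathrm{Fix}(T)=\{0\}$ and a point $x_0\in\ell^2$ such that:*

(a) *$\|T^nx\|\to0$ for every $x\in\ell^2$.*

(b) *Every scheme in $\mathcal A$ is strongly convergent for $T$.*

(c) *For every scheme in $\mathcal B$, the orbit $\{x_n\}_{n\ge0}$ starting from $x_0$ converges weakly but not strongly.*

Together they answer the first question.

**Corollary 1.** *Let $\sigma$ and $\tau$ be schemes. The implication "if $\tau$ is strongly convergent for $T$, then so is $\sigma$" holds for all $\mathcal H$, $C$, $T$ satisfying (H1)–(H3) if and only if $\sigma$ and $\tau$ are equivalent.*

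Since the condition is symmetric, no scheme is strongly convergent for a strictly larger class of mappings than another. In particular, the second question has a negative answer. Both averaging and larger implicit steps can destroy strong convergence.

**Corollary 2.** (a) *There is a nonexpansive $T:\ell^2\to\ell^2$ with $\|T^nx\|\to0$ for every $x$, for which no scheme with constant $t_n$ and no scheme with $0<\lambda<1$ is strongly convergent. In particular, the iterates of $(I+T)/2$ fail to converge in norm from some point.*

(b) *There is a nonexpansive $T:\ell^2\to\ell^2$ for which the proximal iterates $x_{n+1}=(I+h_n(I-T))^{-1}x_n$ converge in norm from every point when $h_n=1$, but not from every point when $h_n=n+1$. There is another one with the opposite behavior.*

Several of our tools come from earlier work. Differentiating the squared distance between piecewise affine interpolants is standard in the error analysis of evolution equations (see [14]). The Gaussian curve in Lemma 4 was used by Bauschke and Tung [5]. The extra dimension in Lemma 6 is Kopecká's device [11]. Moving a vector almost without loss by many small projections is the idea behind Hundal's example [9].

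Sections 2 and 3 contain the proofs of Theorems 3 and 4. In Section 4 we find the exact form of Theorem 2, classify the parameters tested in [12], and prove Corollary 2.

## 2 Proof of the first main result

For later use, Lemmas 1 and 2 also cover the Picard iteration, for which $\lambda=0$, $t_n=h_n=1$ and $v_n=0$. From now on, a *process* is either a scheme or the Picard iteration. When two processes $\sigma$ and $\tau$ appear, primed quantities belong to $\tau$.

We have

$$\rho_n:=\frac{v_n}{h_n}=\big(1-(1-\lambda)h_n\big)+\lambda h_n,\tag{2.1}$$

and both terms on the right are nonnegative. Hence $v_n\le h_n+h_n^2$ and $h_n^2\le h_n+v_n$. It follows that $s_n\to\infty$, that $h_n\le1+\sqrt{v_n}$, and that, for a scheme,

$$v_n\asymp h_n^2\quad\text{on the set of indices where } v_n\ge v_0.\tag{2.2}$$

Put $A=I-T$. For an orbit $\{x_n\}$, let $\xi_n=(1-\lambda)x_n+\lambda x_{n+1}$ be its *evaluation points*, and let $a_n=A\xi_n$. Then (1.1) gives

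$$x_{n+1}=x_n-h_na_n,\qquad \xi_n=x_n-\lambda h_na_n .$$

The nonexpansiveness of $T$ reads

$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2 .\tag{2.3}$$

The first lemma follows the arguments of [12], with a sharper constant in (b).

**Lemma 1.** *Let $\{x_n\}$ be an orbit of a process.*

(a) *$\|Ax_{n+1}\|\le\|a_n\|\le\|Ax_n\|$.*

(b) *$\|x_{n+1}-q\|^2+v_n\|a_n\|^2\le\|x_n-q\|^2$ for every $q\in\mathrm{Fix}(T)$.*

(c) *If $\{y_n\}$ is an orbit of the same process for a nonexpansive $T':C\to C$, then*
$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+h_n\|T\xi_n-T'\xi_n\|.$$

(d) *If the process is a scheme, then $a_n\to0$ and $\{x_n\}$ converges weakly to a fixed point.*

*Proof.* (a) We have
$$(1+\lambda h_n)\|a_n\|=\|x_n-T\xi_n\|\le\|Ax_n\|+\lambda h_n\|a_n\|.$$
Moreover $\|Ax_{n+1}\|\le\|x_{n+1}-T\xi_n\|+\|\xi_n-x_{n+1}\|$, and these two terms equal $(1-(1-\lambda)h_n)\|a_n\|$ and $(1-\lambda)h_n\|a_n\|$.

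(b) By (2.3), $\langle a_n,x_n-q\rangle\ge(\frac12+\lambda h_n)\|a_n\|^2$. Now expand $\|x_n-q-h_na_n\|^2$.

(c) With $d_n=\|x_n-y_n\|$, (1.1) gives $d_{n+1}\le(1-\lambda t_n)d_n+\lambda t_nd_{n+1}+t_n\|T\xi_n-T'\xi_n\|$.

(d) The sequence $\|a_n\|$ is nonincreasing and $\sum v_n\|a_n\|^2<\infty$. Hence $a_n\to0$ and $Ax_n\to0$. Every weak cluster point is therefore a fixed point [4, Corollary 4.18]. Since $\|x_n-q\|$ converges for every fixed point $q$, Opial's lemma [4, Lemma 2.39] applies. ∎

We interpolate an orbit by $x(s)=x_n-(s-s_n)a_n$ for $s\in I_n$. Its *speed* is $\omega_x(s)=\|a_n\|$ for $s\in I_n$. The speed is nonincreasing from the initial node on, and we set it equal to $0$ before that node. We also put $\rho(s)=\rho_n$ on $I_n$.

For a locally integrable $f\ge0$ on $[0,\infty)$, define

$$|f|_\sigma^2=\sum_{n\ge0}v_n\Big(\frac1{h_n}\int_{I_n}f\Big)^2 .$$

The functional $|\cdot|_\sigma$ is monotone and subadditive, and $V_\sigma(s)=|\mathbf 1_{[0,s)}|_\sigma^2$. From $v_n\le h_n+h_n^2$ and the Cauchy-Schwarz inequality, we get

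$$|f|_\sigma^2\le\int f^2+\Big(\int f\Big)^2,\tag{2.4}$$

$$\int\rho fg\le|f|_\sigma|g|_\sigma\quad\text{if $f$ is constant on each step of $\sigma$.}\tag{2.5}$$

By Lemma 1(b), an orbit of $\sigma$ with initial index $m$ satisfies

$$|\omega_x|_\sigma^2\le\|x_m-q\|^2-\lim_n\|x_n-q\|^2\qquad(q\in\mathrm{Fix}(T)).\tag{2.6}$$

**Lemma 2.** *Let $x$ and $y$ be orbits of processes $\sigma$ and $\tau$ for the same mapping. Assume that both are defined on $[S,\infty)$, where $S$ is a node of $\tau$. Then*

$$\sup_{s\ge S}\|x(s)-y(s)\|^2\le\|x(S)-y(S)\|^2+\tfrac14\omega_x(S)^2+2\int_S^\infty(\rho+\rho')\,\omega_x\omega_y .$$

*The term $\frac14\omega_x(S)^2$ can be omitted if $S$ is also a node of $\sigma$.*

*Proof.* The half-line $[S,\infty)$ is a union of cells $I_n\cap I'_m$. On such a cell, write $a=a_n$, $b=a'_m$, and

$$\alpha(s)=\tfrac12+\lambda h_n-(s-s_n),\qquad\beta(s)=\tfrac12+\lambda'h'_m-(s-s'_m).$$

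Then $\xi_n-\frac12a=x(s)-\alpha a$ and $\xi'_m-\frac12b=y(s)-\beta b$. So (2.3) gives $\langle a-b,x-y\rangle\ge\langle a-b,\alpha a-\beta b\rangle$, that is,

$$\frac12\frac d{ds}\|x-y\|^2\le-\alpha\|a\|^2-\beta\|b\|^2+(\alpha+\beta)\langle a,b\rangle.\tag{2.7}$$

The mean of $\alpha+\beta$ over the cell is $1+\lambda h_n+\lambda'h'_m-l$, where
$$l=\min(s_{n+1},s'_{m+1})-\min(s_n,s'_m)$$
lies between $h_n$ and $h'_m$. Suppose, by symmetry, that $h_n\le h'_m$. By (2.1), this mean is at least $1-(1-\lambda')h'_m\ge0$ and at most $1-(1-\lambda)h_n+\lambda'h'_m\le\rho_n+\rho'_m$. Hence the integral over the cell of the last term of (2.7) is at most that of $(\rho+\rho')\omega_x\omega_y$.

For $0\le r\le h_n$ we have
$$\int_{s_n}^{s_n+r}\alpha=\frac r2(1+2\lambda h_n-r)\ge\frac r2\rho_n\ge0,$$
and the same holds for $\beta$. If $S$ is interior to a step of $\sigma$, we use on that step the fact that $\alpha$ has slope $-1$ and $\alpha\ge-\frac12$. Its integral over any subinterval is then at least $-\frac18$.

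Integrating (2.7) from $S$ now gives the bound at every endpoint of a cell. Since $x-y$ is affine on each cell, the bound holds everywhere. ∎

**Lemma 3.** *If $\sigma$ and $\tau$ are equivalent schemes, then $|\omega|_\sigma\asymp|\omega|_\tau$, uniformly over all bounded nonincreasing functions $\omega\ge0$.*

*Proof.* By symmetry, it suffices to prove $|\omega|_\sigma\lesssim|\omega|_\tau$. Let $F(r)=\int_0^r\omega(s'_m+t)\,dt$. Since $r\,\omega(s'_m+r)\le F(r)$,

$$\int_{I'_m}\omega^2\,dV_\tau=\frac{v'_m}{h_m'^2}\int_0^{h'_m}2r\,\omega(s'_m+r)^2\,dr\le\frac{v'_m}{h_m'^2}F(h'_m)^2 .$$

For $j\in\mathbb Z$, put $b_j=V_\tau^{-1}(2^j)$ and $B_j=[b_j,b_{j+1})$. Summing over $m$, we obtain

$$\sum_j2^j\omega(b_j)^2\le2\int\omega^2\,dV_\tau\le2|\omega|_\tau^2.\tag{2.8}$$

We now estimate the terms of $|\omega|_\sigma^2$. The term $n=0$ is bounded by a multiple of the first term of $|\omega|_\tau^2$, because $\omega$ is nonincreasing. Call a step $I_n$ with $n\ge1$ *short* if $v_n\le\Sigma_n$, and *long* otherwise.

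Consider the short steps with $s_n\in B_j$, and let $I_k$ be the last one. Their weights $v_n$ add up to at most $2\Sigma_k=2V_\sigma(s_k)\lesssim2^j$, and $\omega\le\omega(b_j)$ on all of them. So the contribution of the short steps is controlled by (2.8).

By (2.2), a long step contributes at most a multiple of $(\int_{I_n}\omega)^2$. Call the block $B_j$ *occupied* if it contains a node of $\tau$, that is, if $j\in\mathcal L_\tau$. If $B_j$ meets $I_n$, then (A) shows that $j$ lies within a fixed distance of $[\log_2\Sigma_n,\log_2\Sigma_{n+1}]$. By (B), $I_n$ therefore meets a bounded number of occupied blocks. Thus it splits into a bounded number of pieces, each being its intersection either with an occupied block or with a maximal run of unoccupied blocks. It suffices to bound the sum of $(\int_P\omega)^2$ over all pieces $P$ of all long steps.

Let $P=I_n\cap B_j$ be a piece of the first kind. For $s\in P$ we have $(s-s_n)^2\lesssim V_\sigma(s)\lesssim2^j$. Hence $(\int_P\omega)^2\lesssim2^j\omega(b_j)^2$. Each block meets a bounded number of long steps, because $V_\sigma$ at least doubles across a long step and varies by a bounded factor on a block. So (2.8) controls these pieces too.

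A run of unoccupied blocks lies in a single step $I'_m$ of $\tau$. If $m\ge1$, then $V_\tau$ at least doubles across this step, so $v'_m\ge\Sigma'_m\ge v'_0$. Thus (2.2) applies to $I'_m$ in all cases. The pieces of the second kind contained in $I'_m$ are disjoint, so they contribute at most $(\int_{I'_m}\omega)^2$. This is bounded by a multiple of the $m$-th term of $|\omega|_\tau^2$. ∎

*Proof of Theorem 3.* Suppose that $\tau$ is strongly convergent for $T$. Let $\{x_n\}_{n\ge m}$ be an orbit of $\sigma$, and fix $q\in\mathrm{Fix}(T)$. The function $\omega(s)=\omega_x(\max(s,s_m))$ is nonincreasing, and $|\omega|_\sigma<\infty$ by (2.6). By Lemma 3, also $|\omega|_\tau<\infty$.

Let $S>s_m$ be a node of $\tau$, and let $n$ be such that $S\in I_n$. Let $y$ be the orbit of $\tau$ that starts at the node $S$ from the point $x_{n+1}$. By Lemma 1(a), $\omega_y\le\|Ax_{n+1}\|\le\omega(S)$. So $g=\omega\mathbf 1_{[0,S)}+\omega_y$ is nonincreasing, and (2.6) gives
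$$|g|_\tau^2\le|\omega|_\tau^2+\|x_m-q\|^2 .$$
By Lemma 3 applied to $g$, both $|\omega_y|_\sigma$ and $|\omega_y|_\tau$ are bounded by a constant $M$ independent of $S$. Lemma 2 and (2.5) yield

$$\sup_{s\ge S}\|x(s)-y(s)\|^2\le\big(h_n^2+\tfrac14\big)\|a_n\|^2+2M\,|\omega\mathbf 1_{[s_n,\infty)}|_\sigma+2M\,|\omega\mathbf 1_{[S,\infty)}|_\tau .$$

Let $S\to\infty$. The last two terms tend to $0$, since they come from tails of convergent series. The first one tends to $0$ because $h_n\|a_n\|\le\|a_n\|+\sqrt{v_n}\|a_n\|$. Each of the orbits $y$ converges in norm, so $\{x_n\}$ is a Cauchy sequence. The converse follows by symmetry. ∎

## 3 Proof of the second main result

We use Kirszbraun's theorem [10]: a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

Until the final proof of this section, we fix a scheme $\sigma$ and a process $\tau$ which is either the Picard iteration or a scheme not equivalent to $\sigma$. Orbits start at index $0$ unless otherwise stated.

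### 3.1 Separating two processes in finite dimension

**Lemma 4.** *The two processes can be labelled $\sigma_-$ and $\sigma_+$, and $\kappa\in(0,1)$ can be chosen, so that the following holds. For every $\varepsilon>0$ there are a finite-dimensional Euclidean space $W$, a unit vector $u\in W$, and a nonexpansive $G:W\to W$ with $G0=0$ such that, for every $r\ge0$:*

(a) *$\|G(ru)-ru\|\le\varepsilon r$.*

(b) *The orbit of $\sigma_+$ from $ru$ converges to a point of norm at least $(1-\varepsilon)r$.*

(c) *The orbit of $\sigma_-$ from $ru$ converges to a point of norm at most $\sqrt{1-\kappa}\,r$.*

*Proof.* The curve $\gamma(t)=e^{-t^2/2}(t^k/\sqrt{k!})_{k\ge0}$ in $\ell^2$ satisfies $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2/2}$. It lies on the unit sphere, it is $1$-Lipschitz, and $\|\gamma(t+1)-\gamma(t)\|>\frac34$.

Let $\omega\ge0$ be a nonincreasing function with compact support, to be chosen below. Put
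$$\delta=\omega(0),\qquad\varphi(s)=\int_0^s\omega,\qquad w_k=\gamma(\varphi(k)).$$
The sequence $\{w_k\}$ is eventually constant, so its span $W$ is finite-dimensional. Since $\varphi$ is concave and nondecreasing, $\langle w_{k+1},w_{l+1}\rangle\ge\langle w_k,w_l\rangle$. Hence the assignment $rw_k\mapsto rw_{k+1}$, for $r\ge0$ and $k\ge0$, is well defined and nonexpansive. Let $G$ be any nonexpansive extension of it to $W$, and let $u=w_0$. Then (a) holds as soon as $\delta\le\varepsilon$.

For $r>0$, the map $G(r\,\cdot)/r$ is another such extension. Our estimates will not depend on the extension, so we may take $r=1$.

Let $z$ be the orbit from $u$ of a process $\nu$. It converges, by Lemma 1(d) for a scheme, and because $z_k=w_k$ for the Picard iteration. Put $D=1-\lim\|z_k\|^2$. By (2.6), $|\omega_z|_\nu^2\le D\le1$.

The Picard orbit $w$ has speed at most $\omega(\lfloor s\rfloor)$. The function $\omega(\lfloor s\rfloor)-\omega(s)$ takes values in $[0,\delta]$ and has integral at most $\delta$. So (2.4) gives $|\omega_w|_\nu\le|\omega|_\nu+2\delta$. Also $\|w(s)-\gamma(\varphi(s))\|\le\delta$. Applying Lemma 2 to $z$ and $w$ with $S=0$, and then (2.5), we get

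$$\Delta_\nu:=\sup_{s\ge0}\|z(s)-\gamma(\varphi(s))\|\le\delta+\Big(2\big(|\omega|_\nu+2\delta\big)\sqrt D\Big)^{1/2}.\tag{3.1}$$

If $\Delta_\nu\le\frac18$, then

$$\|z(s)-z(s')\|\ge\tfrac12\quad\text{whenever }\varphi(s)-\varphi(s')=1.\tag{3.2}$$

We shall find a constant $c_0>0$ and a sequence of functions $\omega$ along which:

(i) $\delta\to0$, $|\omega|_{\sigma_+}\to0$, and $|\omega|_{\sigma_-}$ is bounded;

(ii) for $\nu=\sigma_-$, property (3.2) implies $D\ge c_0$.

This suffices. Indeed, $\Delta_{\sigma_+}\to0$ by (3.1), which gives (b). For $\sigma_-$, either $D\ge c_0$ or the right side of (3.1) exceeds $\frac18$. In both cases $D$ is bounded below by a positive constant once $\delta\le\frac1{16}$, which gives (c).

*Case 1: (A) fails, or $\tau$ is the Picard iteration, for which $V_\tau=0$.* Choose the labels so that $V_{\sigma_+}(S)/V_{\sigma_-}(S)\to0$ along a sequence $S\to\infty$. Take
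$$\omega=\delta\mathbf 1_{[0,S)},\qquad\delta=3/\sqrt{V_{\sigma_-}(S)}.$$
Then $|\omega|_{\sigma_-}=3$ and (i) holds. We may assume $\delta\le1$.

By (2.4), $|\delta\mathbf 1_J|_{\sigma_-}\le2$ for every interval $J$ of length at most $1/\delta$. Hence $S'=S-1/\delta$ is positive and $|\delta\mathbf 1_{[0,S')}|_{\sigma_-}\ge1$. Property (3.2) gives $\|z(S)-z(S')\|\ge\frac12$. As the speed is nonincreasing, $\omega_z\ge\delta/2$ on $[0,S')$. Therefore $D\ge\frac14$.

*Case 2: (A) holds and (B) fails.* Choose the labels so that the gaps of $\mathcal L_{\sigma_-}$ contain arbitrarily many elements of $\mathcal L_{\sigma_+}$. In this case $I_n,s_n,h_n,v_n,\Sigma_n$ refer to $\sigma_-$.

Each gap has endpoints $\lfloor\log_2\Sigma_n\rfloor$ and $\lfloor\log_2\Sigma_{n+1}\rfloor$ for some $n\ge1$. By (A), all but a bounded number of the elements of $\mathcal L_{\sigma_+}$ in this gap come from nodes of $\sigma_+$ lying in $I_n$. After thinning them out, we find for every $N$ an index $n\ge1$ and nodes $S_0<\dots<S_N$ of $\sigma_+$ in $I_n$ such that
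$$V_{\sigma_-}(S_{i+1})\ge16\,V_{\sigma_-}(S_i).$$

Put $r_i=S_i-s_n$ and $c=v_n/h_n^2$, so that $V_{\sigma_-}(S_i)=\Sigma_n+cr_i^2$. Then $r_{i+1}\ge4r_i$, and $v_n\ge cr_i^2\ge\Sigma_n\ge v_0$ for $i\ge1$. By (2.2), $c\asymp1$. Take

$$\omega=\frac1N\sum_{i=1}^N\frac1{r_i}\mathbf 1_{[0,S_i)} .$$

Then $\delta\le2/(Nr_1)\to0$, $\int_{I_n}\omega=1$, and $|\omega|_{\sigma_-}^2=\delta^2\Sigma_n+c\le5c$. The $S_i$ are nodes of $\sigma_+$ and $V_{\sigma_+}(S_i)\lesssim r_i^2$ for $i\ge1$. Hence

$$|\omega|_{\sigma_+}^2=\frac1{N^2}\sum_{i,k=1}^N\frac{V_{\sigma_+}(S_{\min(i,k)})}{r_ir_k}\lesssim\frac1{N^2}\sum_{i,k=1}^N4^{-|i-k|}\longrightarrow0 .$$

This proves (i). Finally, (3.2) gives $\|z_{n+1}-z_n\|\ge\frac12$, whence $D\ge c/4$. ∎

### 3.2 Small perturbations of a mapping

Let $\mathcal H=\ell^2$. Let $\mathcal N$ be the set of nonexpansive mappings $T:\mathcal H\to\mathcal H$ with $T0=0$. It is completely metrizable for uniform convergence on bounded sets.

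A *support* of $T\in\mathcal N$ is a finite-dimensional subspace $E$ such that $T(E)\subset E$ and $T(x+y)=Tx+y$ for $x\in E$, $y\in E^\perp$. Every larger finite-dimensional subspace is then a support too. Let $\mathcal F$ be the set of mappings in $\mathcal N$ that have a support. For such a mapping, $\mathrm{Fix}(T)$ is convex, contains $0$, and is invariant under translations by $E^\perp$. Moreover, each orbit of a scheme stays in a finite-dimensional subspace, and so converges in norm.

For $T\in\mathcal N$, the norms along an orbit are nonincreasing. We denote by $L_\nu(T,x,m)$ their limit for the orbit of the process $\nu$ that starts from $x$ at index $m$, and we omit $m$ when it is $0$. The limit of a convergent orbit is always a fixed point.

**Lemma 5.** *Suppose that the orbit of $\nu$ for $T\in\mathcal N$, starting from $x$ at index $m$, converges in norm to $p$. Then $L_\nu(T',x,m)-L_\nu(T',p)\to0$ as $T'\to T$ in $\mathcal N$.*

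*Proof.* Let $\{x_n\}$ be this orbit, and let $\{x'_n\}$ and $\{p'_n\}$ be the two orbits for $T'$. Fix $n\ge m$. By Lemma 1(c), the difference in question has absolute value at most $\|x'_n-p'_n\|$, and this tends to $\|x_n-p\|$ as $T'\to T$. Now let $n\to\infty$. ∎

For $T\in\mathcal F$ and $p,q\in\mathcal H$, define

$$\Phi(T,p,q)=\liminf_{T'\to T,\ T'\in\mathcal F}\big[L_\tau(T',q)-L_\sigma(T',p)\big],$$

where $T'=T$ is allowed. This function is lower semicontinuous in $T$. By Lemma 5, it does not change when $p$ and $q$ are replaced by the limits of their $\sigma$-orbit and $\tau$-orbit for $T$, provided these orbits converge.

A *position* is a triple $(T,p,q)$ with $T\in\mathcal F$ and $p,q\in\mathrm{Fix}(T)$. Every position satisfies

$$-\|p\|\le\Phi(T,p,q)\le\|q\|-\|p\|.\tag{3.3}$$

The key to Theorem 4 is that an arbitrarily small perturbation can bring the $\tau$-orbit of $q$ close to $0$ while the $\sigma$-orbit of $p$ keeps almost all of its norm.

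**Proposition 1.** *Every position satisfies $\Phi(T,p,q)=-\|p\|$.*

The proof needs two more lemmas.

**Lemma 6.** *Let $(T,p,q)$ be a position and let $G_j\in\mathcal F$. Let $D_j\subset\mathrm{Fix}(T)$ be uniformly bounded sets, each containing $0$ and lying in a finite-dimensional subspace, with $\sup_{z\in D_j}\|G_jz-z\|\to0$. Assume that, for $G_j$, the $\sigma$-orbit of $p$ and the $\tau$-orbit of $q$ have their evaluation points in $D_j$ and converge to $p_j$ and $q_j$. Then there are positions $(T_j,p_j,q_j)$ with $T_j=G_j$ on $D_j$ and*
$$\Phi(T,p,q)\le\liminf_j\Phi(T_j,p_j,q_j).$$

*Proof.* Choose positive numbers $\varepsilon_j\to0$ with $\|G_jz-z\|\le\varepsilon_j$ on $D_j$. Choose $R_j\to\infty$ such that $\|z\|\le R_j$ on $D_j$ and $R_j\varepsilon_j\to0$. Put $\eta_j=(4R_j\varepsilon_j+\varepsilon_j^2)^{1/2}$. Let $E_j$ be a common support of $T$ and $G_j$ containing $D_j$. On a subset of $E_j\times\mathbb R$, define

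$$F(z,0)=G_jz\quad(z\in D_j),\qquad F(x,\eta_j)=Tx\quad(x\in E_j,\ \|x\|\le R_j).$$

Since $Tz=z$ on $D_j$, we have $\|Tx-G_jz\|^2\le(\|x-z\|+\varepsilon_j)^2\le\|x-z\|^2+\eta_j^2$. So $F$ is nonexpansive, and it extends to a nonexpansive map $E_j\times\mathbb R\to E_j$.

Let $T_j\in\mathcal F$ be the mapping with support $E_j$ that equals $F(\cdot,0)$ on $E_j$. Then $\|T_jx-Tx\|\le\eta_j$ for $\|x\|\le R_j$, so $T_j\to T$. The two orbits for $G_j$ are also orbits for $T_j$. Hence $p_j,q_j\in\mathrm{Fix}(T_j)$ and $\Phi(T_j,p,q)=\Phi(T_j,p_j,q_j)$. The conclusion follows from lower semicontinuity. ∎

We say that one can *pass* from a position $P$ to a set $\mathcal S$ of positions if $\Phi(P)\le\sup_{\mathcal S}\Phi$. Finitely many passages can be performed in succession.

**Lemma 7.** *Let $(T,p,q)$ be a position.*

(a) *Let $K\subset\mathrm{Fix}(T)$ be a finite-dimensional compact convex set containing $0$, with metric projection $P_K$. One can pass to the positions $(T',P_Kp,P_Kq)$ with $K\subset\mathrm{Fix}(T')$.*

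(b) *Let $Z$ be a finite subset of a two-dimensional subspace $\Pi$, with $p,q\in Z$ and $\langle z,z'\rangle\ge0$ for all $z,z'\in Z$. Let $\varepsilon\in(0,1)$. One can pass to the positions $(T',cJp,cJq)$, where $1-\varepsilon\le c\le1$, $J:\Pi\to\mathcal H$ is a linear isometry, and $cJ(Z)\subset\mathrm{Fix}(T')$.*

(c) *Suppose that $p,q\ne0$ form an angle $\psi\le\pi/8$. Let $0<a\le\pi/8$ and $\varepsilon\in(0,1)$. One can pass to the positions $(T',p',q')$ with*
$$p'=c\|p\|\big(\cos a\;e+\sin a\;u_\sigma\big),\qquad q'=c\|q\|\big(\cos(a+\psi)\,e+\sin(a+\psi)\,u_\tau\big),$$
*where $1-\varepsilon\le c\le1$, $e$ is a unit vector orthogonal to $u_\sigma$ and $u_\tau$, and, with the labels of Lemma 4,*
$$1-\varepsilon\le\|u_{\sigma_+}\|\le1,\qquad\|u_{\sigma_-}\|\le\sqrt{1-\kappa}.$$

*Proof.* (a) Let $E$ be the span of $K\cup\{p,q\}$. Let $G_j\in\mathcal F$ have support $E$ and equal $I-\frac1j(I-P_K)$ on $E$. It maps the segment $[p,P_Kp]$ into itself, and $P_Kp$ is its only fixed point there. So the orbit of $p$ under any process stays in this segment and converges to $P_Kp$. The same holds for $q$. Apply Lemma 6 with $D_j=K\cup[p,P_Kp]\cup[q,P_Kq]$.

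(b) Let $E\supset\Pi$ be a support of $T$, and let $J:\Pi\to E^\perp$ be a linear isometry. For an integer $N\ge2$, put $\eta=\pi/(2N)$ and $R_iz=\cos(i\eta)z+\sin(i\eta)Jz$. For $1\le i\le N$, let

$$K_i=\mathrm{conv}\big(\{0\}\cup J(Z)\cup\{R_lp,\,R_lq:\ i\le l\le N\}\big).$$

Then $\mathrm{Fix}(T)\supset K_1\supset\dots\supset K_N$, and $R_N=J$. For $z\in Z$ and $i\le l\le N$,

$$\langle R_{i-1}p-\cos\eta\,R_ip,\ R_lz\rangle=-\sin\eta\,\sin((l-i)\eta)\,\langle p,z\rangle\le0,$$

with equality for $l=i$. Hence $P_{K_i}(rR_{i-1}p)=r\cos\eta\,R_ip$ for $0\le r\le1$, and likewise for $q$. Applying (a) successively to $K_1,\dots,K_N$ gives the assertion with $c=\cos^N\eta$, which tends to $1$ as $N\to\infty$.

(c) Choose orthonormal vectors $e,u$ such that

$$p=\|p\|(\cos a\;e+\sin a\;u),\qquad q=\|q\|(\cos(a+\psi)\,e+\sin(a+\psi)\,u).$$

Let $\bar p,\bar q$ be obtained by replacing $u$ with $-u$. Any two of $p,q,\bar p,\bar q$ form an angle at most $\pi/2$. By (b), after applying an isometry and a factor $c\in[1-\varepsilon,1]$ to these four points, we may assume that $\bar p,\bar q\in\mathrm{Fix}(T)$.

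Let $E$ be a support of $T$ containing $e$ and $u$. Take $W_j,G_j$ from Lemma 4, with tolerances $\varepsilon_j\le\varepsilon$ tending to $0$. Identify $W_j$ isometrically with a subspace of $\mathbb Ru\oplus E^\perp$, so that its distinguished unit vector is $u$. Extend $G_j$ to the element of $\mathcal F$ with support $W_j$.

Along the $\sigma$-orbit of $p$ for $G_j$, the component along $e$ is constant, and the component in $W_j$ has norm at most $\|p\|\sin a$. The orthogonal projections onto $E$ of the evaluation points therefore lie in $[p,\bar p]$. So the evaluation points belong to $\mathrm{Fix}(T)$. By Lemmas 1(a) and 4(a), $G_j$ moves each of them by at most $\varepsilon_j\|p\|$.

The same reasoning applies to the $\tau$-orbit of $q$. We may thus use Lemma 6, with $D_j$ consisting of $0$ and the evaluation points of both orbits. By Lemma 4(b) and (c), the limits have the stated form. ∎

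*Proof of Proposition 1.* Call a position *aligned* if $q\in[0,p]$. By Lemma 7(a) with $K=[0,p]$, we may assume that the given position is aligned.

We claim that there is $\mu<1$ with the following property. From any aligned position, and for any $\eta\in(0,1)$, one can pass to the aligned positions satisfying

$$\|p'\|\ge(1-\eta)\|p\|,\qquad\|q'\|\le\mu\|q\|.$$

Applying the claim $k$ times and using (3.3) gives $\Phi(T,p,q)\le\mu^k\|q\|-(1-\eta)^k\|p\|$. The proposition follows by letting $\eta\to0$ and then $k\to\infty$. To prove the claim, we may assume $q\ne0$.

*Case 1: $\sigma=\sigma_+$.* Apply Lemma 7(c) with $\psi=0$, $a=\pi/8$ and small $\varepsilon$. It gives
$$\|p'\|\ge(1-\varepsilon)^2\|p\|,\qquad\|q'\|^2\le\big(1-\kappa\sin^2(\pi/8)\big)\|q\|^2 .$$
Projecting onto $[0,p']$ by Lemma 7(a) restores alignment and does not increase $\|q'\|$.

*Case 2: $\sigma=\sigma_-$.* Here Lemma 7(c) shortens $p$ rather than $q$. However, it opens the angle between them by an amount of order $a$, at a cost of order $a^2$ in the norm of $p$.

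Since $\sqrt{1-\kappa}<1-\kappa/2$, every sufficiently small $a>0$ satisfies
$$\arctan\big(\sqrt{1-\kappa}\,\tan a\big)\le(1-\kappa/2)a .$$
For such an $a$, the vector $p'$ in Lemma 7(c) forms an angle at most $(1-\kappa/2)a$ with $e$. If $\varepsilon$ is small enough, $q'$ forms an angle at least $a+\psi-\kappa a/4$ with $e$, and $c\ge\cos a$. By the triangle inequality for angles,

$$\angle(p',q')\ge\psi+\frac{\kappa a}4,\qquad\|p'\|\ge\cos^2a\,\|p\|,\qquad0<\|q'\|\le\|q\| .$$

Repeat this passage as long as the angle is at most $\pi/8$. At most $k_a=\lfloor\pi/(2\kappa a)\rfloor+1$ repetitions are needed. Then project onto the segment joining $0$ to the current point $p'$. The resulting position is aligned and satisfies

$$\|q'\|\le\cos(\pi/8)\,\|q\|,\qquad\|p'\|\ge(\cos a)^{2k_a}\|p\| .$$

Since $(\cos a)^{2k_a}\to1$ as $a\to0$, the claim follows. ∎

### 3.3 Construction of the mapping

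*Proof of Theorem 4.* If $\mathcal B$ is empty, take $T=0$. Suppose next that $\mathcal B=\{\sigma\}$. Fix a unit vector $x_0$, and put
$$\mathcal F_0=\{T\in\mathcal F:\ L_\sigma(T,x_0)>\tfrac12\}.$$
This set contains the identity. Its closure $\mathcal X$ in $\mathcal N$ is a nonempty, completely metrizable space. By Lemma 1(c), each term of an orbit depends continuously on the mapping. Hence $L_\sigma(T,x_0)\ge\frac12$ for every $T\in\mathcal X$.

Let $\tau$ be a member of $\mathcal A$ or the Picard iteration. For $y\in\mathcal H$ and integers $m\ge0$, $k\ge1$, put

$$\mathcal O(\tau,y,m,k)=\{T\in\mathcal X:\ L_\tau(T,y,m)<1/k\}.$$

This set is open in $\mathcal X$, because $L_\tau(\cdot,y,m)$ is an infimum of continuous functions. We show that it is dense.

Let $T\in\mathcal F_0$. For $0<\beta<1$, the mapping $T_\beta=\beta I+(1-\beta)T$ belongs to $\mathcal F$ and has the same fixed points as $T$. By Lemma 5, it belongs to $\mathcal F_0$ when $\beta$ is small. Its Picard orbits converge, since they are orbits of a scheme for $T$. It therefore suffices to approximate those $T\in\mathcal F_0$ for which all orbits of all processes converge.

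For such a $T$, let $p$ be the limit of the $\sigma$-orbit of $x_0$, and let $q$ be the limit of the $\tau$-orbit starting from $y$ at index $m$. We always have $L_\tau\ge0$ and $L_\sigma(\cdot,p)\le\|p\|$. So Proposition 1 provides $T_j\to T$ in $\mathcal F$ with $L_\tau(T_j,q)\to0$ and $L_\sigma(T_j,p)\to\|p\|$. By Lemma 5,

$$L_\tau(T_j,y,m)\to0,\qquad L_\sigma(T_j,x_0)\to\|p\|>\tfrac12 .$$

Thus $T_j\in\mathcal O(\tau,y,m,k)$ for large $j$, which proves density.

By Baire's theorem, some $T\in\mathcal X$ belongs to these sets for all $\tau,m,k$ and for all $y$ in a countable dense subset of $\mathcal H$. Since $L_\tau(T,\cdot,m)$ is $1$-Lipschitz, it vanishes identically. This proves (a) and (b), and (a) implies $\mathrm{Fix}(T)=\{0\}$. The $\sigma$-orbit of $x_0$ converges weakly to $0$ by Lemma 1(d), while its norms are at least $\frac12$. This proves (c).

Finally, let $\mathcal B=\{\sigma_1,\sigma_2,\dots\}$. For each $i$, take the mapping $T_i$ and the initial point constructed for $\mathcal A$ and $\{\sigma_i\}$. After conjugating $T_i$ by a dilation, we may assume that this point has norm $2^{-i}$. Let $T=\bigoplus_iT_i$ act on the Hilbert sum of copies of $\ell^2$, which is isometric to $\ell^2$. Let $x_0$ be the direct sum of the initial points.

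Orbits for $T$ are computed componentwise, and the norm of each component is nonincreasing. So (a) and (b) follow by dominated convergence. The $i$-th component of the $\sigma_i$-orbit of $x_0$ stays away from $0$, which gives (c). ∎

## 4 Application to the usual choices of parameters

We first identify the schemes that always behave like the differential equation (1.2).

**Proposition 2.** *For a scheme $\sigma$, the following assertions are equivalent:*

(a) *$\Sigma_n\asymp s_n$ for $n\ge1$.*

(b) *$\sigma$ is equivalent to Krasnoselskii's scheme, $\lambda=0$ and $t_n=\frac12$.*

(c) *For all $\mathcal H$, $C$, $T$ satisfying (H1)–(H3), $\sigma$ is strongly convergent for $T$ if and only if every solution of (1.2) converges in norm.*

*They hold whenever $0<\lambda<1$, and whenever $\sup t_n<1$.*

*Proof.* Krasnoselskii's scheme has $V(s)\asymp s$ for large $s$, so (b) implies (a). Under (a),
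$$v_n\le\Sigma_{n+1}\lesssim s_n+h_n\lesssim\Sigma_n+1+\sqrt{v_n}.$$
Hence $\Sigma_{n+1}\lesssim\Sigma_n$ for $n\ge1$. This gives (B), and also $V_\sigma(s)\asymp s$ for large $s$. So (a) implies (b).

The ratio $\rho_n=(1-(1-\lambda)t_n)/(1-\lambda t_n)$ lies between two positive constants if $0<\lambda<1$ or if $\sup t_n<1$. This proves the last assertion. In particular, the scheme $\lambda=0$, $t_n=1/(n+2)$ satisfies (b). By Theorems 2 and 3, Krasnoselskii's scheme therefore satisfies (c). The equivalence of (b) and (c) now follows from Corollary 1. ∎

**Remark 1.** For $\lambda=0$, condition (a) reads $\sum_{k\le n}t_k\lesssim\sum_{k\le n}t_k(1-t_k)$. For $\lambda=1$ we have $v_n=h_n+h_n^2$, and it reads $\sum_{k\le n}h_k^2\lesssim\sum_{k\le n}h_k$. These are the exact substitutes for the square summability in Theorem 2.

Consider now $t_n=1-(n+2)^{-\theta}$ with $\theta>0$. Up to a shift of the index, this is the sequence of [12, Remark 1]. The definitions give the following orders of growth as $n\to\infty$ and $s\to\infty$.

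| Parameters | $s_n$ | $\Sigma_n$ | $V_\sigma(s)$ |
|---|---|---|---|
| $\lambda=0$, $\theta=1$ | $n$ | $\log n$ | $\log s$ |
| $\lambda=0$, $0<\theta<1$ | $n$ | $n^{1-\theta}$ | $s^{1-\theta}$ |
| $0<\lambda<1$, $\theta>0$ | $n$ | $n$ | $s$ |
| $\lambda=1$, $\theta>0$ | $n^{1+\theta}$ | $n^{1+2\theta}$ | $s^{(1+2\theta)/(1+\theta)}$ |

Thus $\theta$ has no influence on strong convergence when $0<\lambda<1$. For $\lambda=0$ and for $\lambda=1$, distinct values of $\theta$ in the table give inequivalent schemes.

**Remark 2.** Omit the index $n=0$, at which some of the sequences in [12, Table 1] equal $0$ or $1$. The thirty-six choices of parameters in that table then fall into exactly five classes. Thirty-two of them are covered by Proposition 2. The other four have $\lambda\in\{0,1\}$ and $\theta\in\{\frac12,1\}$, and their functions $V$ grow like $\log s$, $s^{1/2}$, $s^{4/3}$ and $s^{3/2}$. By Theorems 3 and 4, for every subset of these five classes there is a mapping for which exactly the classes in that subset are strongly convergent.

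**Remark 3.** Condition (B) does not follow from (A). For $\lambda=1$, the choices $h_n=2^n$ and $h_n=2^{n^2}$ both give $V(s)\asymp s^2$. The set $\mathcal L$ has bounded gaps for the first choice and unbounded gaps for the second. So these two schemes are not equivalent.

*Proof of Corollary 2.* For (a), apply Theorem 4 with $\mathcal A$ empty and $\mathcal B$ consisting of Krasnoselskii's scheme. Then use Proposition 2 and Theorem 3. For (b), the two schemes have $\lambda=1$, and their functions $V$ grow like $s$ and $s^{3/2}$. They are not equivalent, so Theorem 4 applies in both directions. ∎

## 5 Conclusion

For schemes of the form (1.1), strong convergence from all initial points and indices carries over from one scheme to another, for all nonexpansive mappings with a fixed point in Hilbert spaces, exactly under conditions (A) and (B). All schemes with $0<\lambda<1$ and all schemes with constant $t_n$ behave like the equation (1.2). The endpoints $\lambda=0$ and $\lambda=1$ each carry a continuum of further classes. Among countably many classes, strong convergence and its failure can be prescribed independently, even for mappings whose Picard iterates all converge in norm.
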